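\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\Ex}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title[Efficient and rate optimal divergences]{Efficient and rate optimal divergences for moment models over convex smoothness classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A smooth moment constrained model has two unknowns, a parameter and a density. We ask whether one decomposable divergence, the same for all sample sizes and minimized over the whole model, can estimate both optimally. The densities range over a closed, convex, H\"older bounded class of positive densities on a cube of any dimension; no Donsker condition is imposed. When the moment functions span a finite dimensional space and the model has an inner point, we construct a divergence whose minimizer attains the minimax $L^2$ risk up to a constant. At regular inner points it is semiparametrically efficient and obeys Wilks' theorem. For general smooth moment functions an explicit divergence attains the H\"older rate. At regular points which are inner for a $C^k$ norm it is efficient if the model is just identified, and efficient up to an arbitrarily small prescribed loss otherwise. Finally, the divergence must depend on the model: for every criterion continuous in the density there is a convex class of Lipschitz densities on which some near minimizer misses the minimax risk by a power of $n$, for infinitely many $n$.
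\end{abstract}
\maketitle

\section{Introduction}

In a regular parametric model the Kullback--Leibler divergence settles estimation and testing at once. Its minimizer is efficient, its minimal value gives chi-square tests, and nothing in it is tuned to the sample size. A semiparametric model asks more of a criterion. The parameter of interest should be estimated efficiently, while the density should be estimated at a slower rate set by the size of the model. A criterion which is sensitive enough to the fine structure of the density may also fit the noise, and this can bias the parameter. Is there a divergence which does both tasks? If so, can it be chosen without looking at the model?

\subsection{Smooth semiparametric models under moment conditions}

These questions come from Broniatowski and Moutsouka \cite{BM}. They consider the distributions $Q$ on a compact subset of $\mathbb R^m$ which satisfy $\int g(x,\theta)dQ(x)=0$ for some $\theta$, and whose density lies in a class $E$ defined by a Lipschitz condition. They call a divergence adequate for the model when its minimization is well posed and consistent, and they study the power divergences $D_\alpha$ of \cite{BHHJ} from this standpoint. They also note that smoothness conflicts with the locality axiom of Csisz\'ar \cite{Cs}. The choice of the divergence and the limit distribution of the estimator are left open.

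The route to limit theorems suggested in \cite{BM} uses the Donsker property, which a Lipschitz ball has only when $m=1$. Beyond the Donsker range, minimum contrast estimators can miss the optimal rate \cite{BiMa}. In Lipschitz regression, least squares does so for every $m\ge2$ \cite{Wang}.

\subsection{On the choice of the divergence}

We keep the estimator of \cite{BM}, with no penalty and no restriction of the model, and we change the divergence. The class $E$ is any closed, convex, H\"older bounded set of positive densities on $[0,1]^m$.

Theorem \ref{T1} concerns moment functions which span a finite dimensional space, such as polynomial restrictions or linear instrumental variables. Every such model with an inner point has a decomposable divergence whose minimizer attains the minimax risk of that model, up to a constant. At regular inner points the same minimizer is efficient for $\theta$, also under overidentification, and the profile divergence has chi-square limits.

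Theorem \ref{T2} concerns arbitrary smooth moment functions. An explicit divergence attains the H\"older rate and gives an asymptotically normal estimator at regular points which are inner for a $C^k$ norm. It is efficient when there are as many equations as parameters; \cite{BM} allow no more than that. With more equations the loss of efficiency can be made as small as desired.

Theorem \ref{T3} shows that there is no omnibus choice. Any criterion which is continuous in the density, even one that is not decomposable and depends on $n$, has near minimizers which lose a power of $n$, along a subsequence, on one of the models of Theorem \ref{T1}.

\subsection{Alternative procedures}

Empirical likelihood and its extensions \cite{QL,BK} attain the bound of Chamberlain \cite{Ch}, but they return a discrete measure. Estimators built on tests \cite{Bi,BBS,SN} attain optimal density rates, which for convex classes are given by the local entropy \cite{SN}, but they do not minimize the empirical mean of a fixed contrast. Sieve methods \cite{AC} and corrections of a preliminary density estimate can meet both aims, with tuning in $n$; see \cite{BR} for the general problem. For maximum likelihood without tuning, Nickl \cite{Ni} obtained both at inner points of Sobolev balls in the Donsker range; see also \cite{GP}. Outside this range, optimal rates are known for special structures \cite{Han}, and energy distances are nearly optimal when their exponent is tuned with $n$ \cite{GJPS}. The counterexamples of \cite{BiMa,Cha,Wang} concern particular criteria, whereas Theorem \ref{T3} concerns all continuous ones.

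Several ingredients are borrowed. The loss of a Bayes act is a proper score \cite{GD}. The functional (\ref{Phi}) is the $Q$-aggregation criterion with entropy penalty \cite{DRZ}. Moment matching exponential families are used as in \cite{BS}. Moving the estimator towards the true density, to make room for a perturbation, is the device of \cite{Ni}. The mixture bound in Section \ref{A4} is Ingster's \cite{IS}.

\section{Notation and properties of the model}

Let $K=[0,1]^m$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(K)$. We identify a measure $Q$ with its density $q$ and write $Qf=\int f\,dQ$. The empirical measure of an i.i.d. sample from $P$ is $P_n$, and $\nu_n=P_n-P$. Positive constants $c,C$ may depend on the model and on the divergence. They never depend on $n$ or on the index $j$ below, nor on $P$ in risk bounds.

\subsection{Regularity and smoothness assumptions}

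Throughout we assume:
\begin{itemize}
\item[(E)] $E$ is a convex set of positive probability densities on $K$, closed for the sup norm and bounded in the H\"older space $C^s(K)$ for some $s>0$.
\end{itemize}
For integer $s$, Lipschitz derivatives of order $s-1$ suffice. The set $E$ is compact, and hence uniformly bounded away from $0$.

We call $p\in E$ \emph{inner} if, for each polynomial $h$ with $\int h=0$, we have $p+th\in E$ for all small $|t|$. We call it \emph{$k$-inner} if $p+h\in E$ whenever $\int h=0$ and $\|h\|_{C^k}$ is small enough.

\begin{example}
As in \cite{BM}, let $E$ consist of the densities with $0<b_0\le q\le b_1$ such that $q^\alpha$ is $M$-Lipschitz, where $0<\alpha\le1$. This set is convex by Minkowski's inequality in $\ell^{1/\alpha}$, and (E) holds with $s=1$. A density for which the three bounds are strict is $1$-inner.
\end{example}

\subsection{Constraints}

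Let $\Theta\subset\mathbb R^d$ be compact. Let $g:K\times\Theta\to\mathbb R^l$ be continuous, with $\partial_\theta g$ continuous on $K\times\operatorname{int}\Theta$. Write $g_\theta=g(\cdot,\theta)$ and
\[
\M_\theta=\{Q:Qg_\theta=0\},\qquad \M_E=\bigcup_{\theta\in\Theta}\M_\theta\cap E .
\]
We assume that $\M_E$ is not empty and that each $Q\in\M_E$ lies in only one $\M_\theta$, with $\theta=:\theta(Q)$. Then $\M_E$ is compact, and $\theta(\cdot)$ is continuous because its graph is closed. We say that $g$ has \emph{finite rank} if the components of the $g_\theta$, $\theta\in\Theta$, span a finite dimensional space.

A point $P\in\M_E$ is \emph{regular} if $\theta_0=\theta(P)$ is interior to $\Theta$, the matrix $\Omega=Pg_{\theta_0}g_{\theta_0}^T$ is invertible, and $G=P\partial_\theta g_{\theta_0}$ has rank $d$.

\subsection{The estimator}

A \emph{contrast} is a continuous function $(Q,x)\mapsto\rho_Q(x)$ on $E\times K$ such that $P\rho_Q>P\rho_P$ for all $Q\ne P$ in $E$. For $Q\in E$ and any probability $P$ on $K$, put
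\[
D(Q,P)=P\rho_Q-\min_{Q'\in E}P\rho_{Q'}+\operatorname{dist}(P,E),
\]
with the Prohorov distance. Then $D\ge0$, and $D(Q,P)=0$ exactly when $Q=P$. So $D$ is a decomposable divergence in the sense of \cite{BM}. Minimizing $D(\cdot,P_n)$ amounts to minimizing $R_n(Q):=P_n\rho_Q$. The estimator is any measurable choice of
\[
\widehat Q_n\in\arg\min_{Q\in\M_E}R_n(Q),\qquad\widehat\theta_n=\theta(\widehat Q_n).
\]

\subsection{Adequacy}

For a set $\mathcal P$ of densities let
\[
\mathcal R_n(\mathcal P)=\inf_{\widetilde q}\sup_{P\in\mathcal P}\Ex_P\|\widetilde q-p\|^2
\]
be the minimax risk over all estimators. At a regular point consider the expansion
\begin{equation}\label{exp}
\sqrt n(\widehat\theta_n-\theta_0)=-(G^T\Gamma^{-1}G)^{-1}G^T\Gamma^{-1}\sqrt n\,P_ng_{\theta_0}+o_P(1).
\end{equation}
We call $\widehat\theta_n$ \emph{efficient} if (\ref{exp}) holds with $\Gamma=\Omega$. The limit law is then $N(0,V)$, where $V=(G^T\Omega^{-1}G)^{-1}$ is the bound of \cite{Ch}. At an inner point the scores $h/p$ are dense among the centred functions of $L^2(P)$, so knowing that $p\in E$ does not lower this bound.

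\begin{definition}
A contrast, or its divergence, is \emph{fully adequate} for $\M_E$ when the following hold.
\begin{itemize}
\item[(i)] $\sup_{P\in\M_E}\Ex_P\|\widehat q_n-p\|^2\le C\,\mathcal R_n(\M_E)$ for all $n\ge1$.
\item[(ii)] At every regular inner point, $\widehat\theta_n$ is efficient.
\item[(iii)] At every regular inner point, in distribution,
\[
2n\Big(\min_{\M_{\theta_0}\cap E}R_n-\min_{\M_E}R_n\Big)\to\chi^2_d,\qquad
2n\Big(\min_{\M_E}R_n-\min_ER_n\Big)\to\chi^2_{l-d}.
\]
\end{itemize}
\end{definition}

\section{Construction of the divergences}

Our contrasts have two parts. The first depends on finitely many moments of $Q$. The second measures the rest of the density, and is constant along directions which can be used to adjust these moments.

\subsection{The moment part}

Let $\psi:K\to\mathbb R^\kappa$ be continuous, with $1,\psi_1,\dots,\psi_\kappa$ linearly independent. Put $\Lambda(\eta)=\log\int e^{\eta^T\psi}$. The map $\nabla\Lambda$ is a smooth diffeomorphism from $\mathbb R^\kappa$ onto the interior $U$ of the convex hull of $\psi(K)$ \cite[Theorem 3.6]{Br}. Let $\eta(\mu)$ be its inverse, and set
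\[
\varphi_\mu=e^{\eta(\mu)^T\psi-\Lambda(\eta(\mu))},\qquad
\Sigma(\mu)=\operatorname{Cov}_{\varphi_\mu}(\psi),\qquad L_n(\mu)=-P_n\log\varphi_\mu .
\]
The compact convex set $U_E=\{Q\psi:Q\in E\}$ lies in $U$, since the densities are positive. We have $\nabla L_n(\mu)=\Sigma(\mu)^{-1}(\mu-P_n\psi)$. For $P\in E$, $\mu_0=P\psi$ and $\mu\in U_E$, Pinsker's inequality gives
\begin{equation}\label{Ln}
\begin{split}
L_n(\mu)-L_n(\mu_0)&=\KL(\varphi_{\mu_0}|\varphi_\mu)-(\eta(\mu)-\eta(\mu_0))^T\nu_n\psi\\
&\ge c|\mu-\mu_0|^2-C|\nu_n\psi|^2 .
\end{split}
\end{equation}

\subsection{A density part fitted to the class}\label{S32}

Assume that $g$ has finite rank and that $\M_E$ contains an inner point. We may take $s\le1$ here. Put
\[
a=\frac{2s}{2s+m},\qquad\beta=1-\frac{a^2}{10},\qquad w_j=2^{-\beta j}\quad(j\ge0).
\]
Let $1,\psi_1,\dots,\psi_\kappa$ be a basis of the space spanned by $1$, the components of all the $g_\theta$, and their pairwise products. Choose polynomials $h_i$ with $\int h_i=0$ and $\langle h_i,\psi_{i'}\rangle=\mathbf 1_{i=i'}$. Define
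\[
\Pi f=f-\sum_i\langle f,\psi_i\rangle h_i,\qquad
\Pi^*f=f-\sum_i\langle f,h_i\rangle\psi_i,\qquad
\widetilde\nu_nf=\nu_n\Pi^*f .
\]
The set $F=\Pi E$ is convex, compact and bounded in $C^s$. Hence
\begin{equation}\label{hold}
\|f-f'\|_\infty\le C\|f-f'\|^a\quad(f,f'\in F),\qquad
\log\mathcal N(\epsilon,F,\|\cdot\|_\infty)\le C\epsilon^{-m/s},
\end{equation}
where $\mathcal N$ is the covering number. The first bound holds because a difference of height $t$ stays above $t/2$ on a set of volume $ct^{m/s}$. The second is \cite[Theorem 2.7.1]{VW}.

Call a set $\epsilon$-separated if its mutual $L^2$ distances exceed $\epsilon$. Let $e^{H(\epsilon)}$ be the largest size of an $\epsilon$-separated subset of $F$ of diameter at most $4\epsilon$. By convexity $H$ is nonincreasing. Because of the inner point, $F$ contains balls of every finite dimension, so $H(0+)=\infty$. Put $e_j=2\inf\{\epsilon:H(\epsilon)\le2^j\}$. This sequence is positive and nonincreasing, and
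\begin{equation}\label{ej}
H(e_j)\le2^j<H(e_j/4),\qquad e_j\le C2^{-js/m}.
\end{equation}
Let $T_j$ be a maximal $e_j$-separated subset of $F$, and let $\tau_j=2^{-j}e_j^2$. For a probability $\pi$ on $T_j$, with mean $\bar\pi=\sum_t\pi(t)t$, put
\begin{equation}\label{Phi}
\Phi_j(\pi)=\tfrac12\|\bar\pi\|^2+\tfrac12\sum_t\pi(t)\|t\|^2+\tau_j\sum_t\pi(t)\log\pi(t).
\end{equation}
For $f\in F$ let $\pi_{j,f}$ be the minimizer of the strictly convex function $\Psi_{j,f}(\pi)=\Phi_j(\pi)-2\langle f,\bar\pi\rangle$, and let $S_jf\in F$ be its mean. The contrast is
\begin{equation}\label{rho}
\rho_Q=-\log\varphi_{Q\psi}+\sum_{j\ge0}w_j\rho^j_Q,\qquad
\rho_Q^j=\Phi_j(\pi_{j,\Pi q})-2\Pi^*S_j\Pi q .
\end{equation}
It does not involve $n$. The following lemma is proved in the Appendix.

\begin{lemma}\label{L1}
Let $f,f'\in F$, and let $\pi$ be a probability on $T_j$. Then
\begin{itemize}
\item[(a)] $\Psi_{j,f}(\pi)-\Psi_{j,f}(\pi_{j,f})=\frac12\|\bar\pi-S_jf\|^2+\tau_j\KL(\pi|\pi_{j,f})$;
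\item[(b)] $|\Phi_j(\pi_{j,f})|\le C$ and $\sum_t\pi_{j,f}(t)\exp(\|t-f\|^2/8\tau_j)\le\exp(C2^j)$; in particular $\|S_jf-f\|^2\le\sum_t\pi_{j,f}(t)\|t-f\|^2\le Ce_j^2$;
\item[(c)] $\sum_t|\pi_{j,f}(t)-\pi_{j,f'}(t)|\le\tau_j^{-1/2}\|f-f'\|$.
\end{itemize}
\end{lemma}

By (b) and (c) the series in (\ref{rho}) converges uniformly and is continuous. For $P,Q\in E$, write $f=\Pi q$ and $f_0=\Pi p$. Then $P\rho_Q^j=\Psi_{j,f_0}(\pi_{j,f})$, so (a) gives
\begin{equation}\label{D}
P\rho_Q-P\rho_P=\KL(\varphi_{P\psi}|\varphi_{Q\psi})
+\sum_jw_j\Big\{\tfrac12\|S_jf-S_jf_0\|^2+\tau_j\KL(\pi_{j,f}|\pi_{j,f_0})\Big\}.
\end{equation}
If this vanishes then $Q\psi=P\psi$, and $f=f_0$ by (b). So $Q=P$, and (\ref{rho}) is a contrast.

\subsection{A quadratic density part}\label{S33}

Now let $g$ be of any rank, and fix an integer $k\ge1$. Take a boundary corrected orthonormal wavelet basis of $L^2(K)$, of regularity larger than $s$ and $k+m$ \cite[Section 4.3]{GN}. Its initial space $\mathcal V_{j_0}$ contains the constants. The projector $\Delta_j$ on the wavelets of level $j\ge j_0$ has rank at most $C2^{jm}$, and
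\begin{equation}\label{wav}
\|\Delta_jf\|_\infty\le C2^{-jr}\|f\|_{C^r}\quad(r=0,s,k+m),\qquad
\|\Delta_jf\|_{C^k}\le C2^{jk}\|\Delta_jf\|_\infty ,
\end{equation}
with $C$ independent of $j_0$. In this construction $1,\psi_1,\dots,\psi_\kappa$ is an orthonormal basis of $\mathcal V_{j_0}$. Put
\begin{equation}\label{rho2}
\rho_Q=-\log\varphi_{Q\psi}+\tfrac12\langle q,\mathcal Aq\rangle-\mathcal Aq,\qquad
\mathcal A=\sum_{j\ge j_0}2^{-3jm/4}\Delta_j .
\end{equation}
This is a contrast, since $P\rho_Q-P\rho_P=\KL(\varphi_{P\psi}|\varphi_{Q\psi})+\frac12\langle q-p,\mathcal A(q-p)\rangle$.

\section{Asymptotic properties}

\subsection{Moment functions of finite rank}

\begin{theorem}\label{T1}
Under the assumptions of Section 2, suppose that $g$ has finite rank and that $\M_E$ contains an inner point. Then the contrast (\ref{rho}) is fully adequate for $\M_E$, whatever the values of $m$ and $s$.
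\end{theorem}

The proof occupies the rest of this subsection.

\subsubsection{The risk of the density estimator}

Let $C_0$ be a large constant, fixed in the proof of the next proposition. Let $J$ be the first $j\ge0$ with $n\tau_j\le C_0$, and put
\[
\delta_n^2=2^J/n,\qquad W=\sum_{j\ge J}w_j\asymp2^{-\beta J}.
\]
By (\ref{ej}) we have $2^J\le Cn^{1-a}$. Thus $\delta_n^2\le Cn^{-a}$ and $c/n\le W\delta_n^2\le Cn^{-\beta}$.

\begin{proposition}\label{P1}
For each $P\in E$ there is a random variable $\Xi_n\ge0$, with $\Ex\,\Xi_n\le CW\delta_n^2$, such that for all $Q\in E$
\[
R_n(Q)-R_n(P)\ge c|Q\psi-P\psi|^2+\tfrac18W\|\Pi(q-p)\|^2-\Xi_n .
\]
\end{proposition}

The proof is in the Appendix. It follows that any estimator $\widehat Q\in E$ with $R_n(\widehat Q)\le R_n(P)$ satisfies
\begin{equation}\label{rate}
\Ex\|\widehat q-p\|^2\le C\delta_n^2,\qquad\Ex|\widehat Q\psi-P\psi|^2\le Cn^{-\beta}.
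\end{equation}
Property (i) is therefore a consequence of the next lemma.

\begin{lemma}
$\mathcal R_n(\M_E)\ge c\delta_n^2$.
\end{lemma}

\begin{proof}
Let $p_*\in\M_E$ be inner. For $q\in E$ put $h=\sum_i(Q\psi_i-P_*\psi_i)h_i$. Then
\[
p_*+t(\Pi q-\Pi p_*)=tq+(1-t)\Big(p_*-\frac t{1-t}h\Big).
\]
For $0\le t\le t_*$, with $t_*>0$ independent of $q$, this density is in $E$. It has the same $\psi$-moments as $p_*$, so it is in $\M_E$. Thus $\M_E$ contains a translate of $tF$.

Suppose $J\ge1$. Then $e_{J-1}\ge c\delta_n$. By (\ref{ej}), for any small $c_1$, the model contains more than $\exp(2^{J-1})$ densities, hence at least three, with mutual distances between $c_1\delta_n$ and $4c_1\delta_n$. The Kullback--Leibler divergences between their $n$-fold products are at most $Cc_1^22^J$. By Fano's inequality, any test between them errs with probability at least $1-2Cc_1^2-\log2/\log3$, which is positive for small $c_1$. If $J=0$, use two densities at distance $c_1n^{-1/2}$.
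\end{proof}

\subsubsection{Inner minimization}

Write $R_n(Q)=L_n(Q\psi)+N_n(Q)$, where $N_n(Q)=P_n\sigma_Q$ and $\sigma_Q=\sum_jw_j\rho^j_Q$. Proposition \ref{P1} lets $N_n$ gain $W\delta_n^2$ by fitting the noise, and this is much larger than $1/n$. We show that the gain is the same, up to $o_P(1/n)$, whatever constraint is put on the moments. Since $N_n$ need not be convex, we use the following continuity estimate, proved in the Appendix.

\begin{lemma}\label{L3}
With $\gamma_n=n^{-1/2-a/4}$,
\[
\Ex\sup_{f,f'\in F,\ \|f-f'\|\le\gamma_n}\ \sum_jw_j|\widetilde\nu_n(S_jf-S_jf')|=o(1/n).
\]
\end{lemma}

\begin{proposition}\label{P2}
Let $P$ be inner. For a closed set $\mathcal C\subset U_E$ containing $\mu_0=P\psi$, let $\widehat Q_{\mathcal C}$ minimize $R_n$ on $\{Q\in E:Q\psi\in\mathcal C\}$. For any two such sets,
\[
L_n(\widehat Q_{\mathcal C}\psi)=\min_{\mathcal C}L_n+o_P(1/n),\qquad
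N_n(\widehat Q_{\mathcal C})-N_n(\widehat Q_{\mathcal C'})=o_P(1/n).
\]
\end{proposition}

\begin{proof}
Write $\widehat Q=\widehat Q_{\mathcal C}$, $t_n=n^{-\beta/2}\log n$ and $Q'=(1-t_n)\widehat Q+t_nP$. Each term of the series in (\ref{D}) is nonnegative. Hence $Q'\sigma_{Q'}\le Q'\sigma_{\widehat Q}$ and $\widehat Q\sigma_{\widehat Q}\le\widehat Q\sigma_{Q'}$. Together these give $P\sigma_{Q'}\le P\sigma_{\widehat Q}$. By (\ref{rate}), and because $1-\beta<a/2$,
\[
\|\Pi(q'-\widehat q)\|=O_P(n^{-(\beta+a)/2}\log n)=o_P(\gamma_n).
\]
So Lemma \ref{L3} yields $N_n(Q')\le N_n(\widehat Q)+o_P(1/n)$.

Let $\widetilde\mu$ minimize $L_n$ on $\mathcal C'$. By (\ref{Ln}) and (\ref{rate}), $\widetilde\mu-Q'\psi=O_P(n^{-\beta/2})=o_P(t_n)$. Put
\[
\widetilde q=(1-t_n)\widehat q+t_n\Big(p+t_n^{-1}\sum_i(\widetilde\mu-Q'\psi)_ih_i\Big).
\]
Since $p$ is inner, $\widetilde q\in E$ with probability tending to one. Also $\widetilde Q\psi=\widetilde\mu$ and $\Pi\widetilde q=\Pi q'$, so $N_n(\widetilde Q)=N_n(Q')$. Comparing $\widehat Q_{\mathcal C'}$ with $\widetilde Q$ gives
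\[
\Big(L_n(\widehat Q_{\mathcal C'}\psi)-\min_{\mathcal C'}L_n\Big)+N_n(\widehat Q_{\mathcal C'})\le N_n(\widehat Q_{\mathcal C})+o_P(1/n).
\]
The first claim is the case $\mathcal C'=\mathcal C$. For the second, drop the nonnegative bracket and exchange the two sets.
\end{proof}

\subsubsection{Outer minimization}

Let $P$ be regular and inner. Write $g_\theta=A(\theta)\psi-b(\theta)$, where the coefficients are $C^1$ near $\theta_0$. Put $A=A(\theta_0)$, $\Sigma=\Sigma(\mu_0)$ and $\zeta_n=\sqrt n\,\nu_n\psi$. The entries of $g_{\theta_0}$ and of $g_{\theta_0}g_{\theta_0}^T$ lie in the span of $1$ and $\psi$, on which $\varphi_{\mu_0}$ and $P$ have the same integrals. Therefore
\begin{equation}\label{match}
A\Sigma A^T=\Omega,\qquad A\zeta_n=\sqrt n\,P_ng_{\theta_0}.
\end{equation}

Apply Proposition \ref{P2} to the sets of $\psi$-moments of $\M_E$, of $\M_{\theta_0}\cap E$ and of $E$. With (\ref{Ln}), it shows that $u_n=\sqrt n(\widehat Q_n\psi-\mu_0)$ is $O_P(1)$. By (\ref{rate}) and the continuity of $\theta(\cdot)$, $\widehat\theta_n$ is consistent. Expand the identity $A(\widehat\theta_n)\widehat Q_n\psi=b(\widehat\theta_n)$. As $G$ is injective, $v_n=\sqrt n(\widehat\theta_n-\theta_0)$ is $O_P(1)$ and $Au_n+Gv_n=o_P(1)$. Conversely, $A$ is onto and $\mu_0$ is interior to $U_E$. So every pair $(u,v)$ with $Au+Gv=0$ is within $o(1)$ of a rescaled feasible pair, uniformly on bounded sets. Also, uniformly for bounded $u$,
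\[
2n\{L_n(\mu_0+u/\sqrt n)-L_n(\mu_0)\}+\zeta_n^T\Sigma^{-1}\zeta_n=(u-\zeta_n)^T\Sigma^{-1}(u-\zeta_n)+o_P(1).
\]
The quadratic function on the right is strictly convex on $\{(u,v):Au+Gv=0\}$. By Proposition \ref{P2}, $(u_n,v_n)$ is within $o_P(1)$ of its minimizer there. By (\ref{match}), its minimum over $u$ for fixed $v$ is
\[
\Upsilon_n(v)=(A\zeta_n+Gv)^T\Omega^{-1}(A\zeta_n+Gv).
\]
Minimizing in $v$ gives (\ref{exp}) with $\Gamma=\Omega$, which is (ii).

In the two statistics of (iii) the terms $N_n$ cancel, by Proposition \ref{P2}. Up to $o_P(1)$ the statistics equal $\Upsilon_n(0)-\min\Upsilon_n$ and $\min\Upsilon_n$. These are the squared norms of the projections of $\Omega^{-1/2}A\zeta_n$ on the range of $\Omega^{-1/2}G$ and on its orthogonal complement. This vector is asymptotically standard normal, which proves (iii) and Theorem \ref{T1}.\qed

\subsection{General smooth moment functions}

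\begin{theorem}\label{T2}
Under the assumptions of Section 2, suppose that $\{g_\theta:\theta\in\Theta\}$ is bounded in $C^{k+m}(K)$. For the contrast (\ref{rho2}):
\begin{itemize}
\item[(a)] $\sup_{P\in\M_E}\Ex_P\|\widehat q_n-p\|^2\le Cn^{-2s/(2s+m)}$, the minimax rate of a ball of $C^s$.
\item[(b)] At every regular $k$-inner point, (\ref{exp}) holds with a positive definite matrix $\Gamma$. In particular $\widehat\theta_n$ is efficient if $l=d$.
\item[(c)] Let $\epsilon>0$. If $j_0$ is large enough, the limit covariance is at most $(1+\epsilon)V$ at all regular $k$-inner points with $\Omega\ge\epsilon I$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $2^J\asymp n^{1/(2s+m)}$. Let $z_j$ be the $L^2$ norm of the linear form $\nu_n$ on the range of $\Delta_j$, so that $\Ex z_j^2\le C2^{jm}/n$. Put $u=\widehat q_n-p$ and $\widehat\mu=\widehat Q_n\psi$. As $\|\Delta_ju\|\le C2^{-js}$,
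\[
|\nu_n\mathcal Au|\le\tfrac14\langle u,\mathcal Au\rangle+\Xi_n',\qquad
\Xi_n'=\sum_{j\le J}2^{-3jm/4}z_j^2+C\sum_{j>J}2^{-j(s+3m/4)}z_j ,
\]
where the sums run over $j\ge j_0$. Here $\Ex\,\Xi_n'\le C2^{Jm/4}/n\le Cn^{-3/4}$. The inequality $R_n(\widehat Q_n)\le R_n(P)$ and (\ref{Ln}) give
\begin{equation}\label{weak}
|\widehat\mu-\mu_0|^2+\langle u,\mathcal Au\rangle\le C(\Xi_n'+|\nu_n\psi|^2).
\end{equation}
Now (a) follows from $\|u\|^2\le|\widehat\mu-\mu_0|^2+2^{3Jm/4}\langle u,\mathcal Au\rangle+C2^{-2Js}$.

(b) We drop the index $n$ from the estimators. Define
\[
B_\mu f=\psi^T\Sigma(\mu)\langle f,\psi\rangle+\sum_{j\ge j_0}2^{3jm/4}\Delta_jf,\qquad
\Gamma(\mu,\theta)=\int g_\theta(B_\mu g_\theta)^T .
\]
By (\ref{wav}), the $B_\mu g_\theta$ are bounded in $C^k$ and have integral zero, and $\Gamma(\cdot,\cdot)$ is continuous. The matrix $\Gamma=\Gamma(\mu_0,\theta_0)$ is positive definite, since no nontrivial combination of the components of $g_{\theta_0}$ is constant. By (\ref{weak}) and the Cauchy--Schwarz inequality, $Pg_{\widehat\theta}=-\langle u,g_{\widehat\theta}\rangle=O_P(n^{-3/8})$. As $\widehat\theta$ is consistent and $G$ is injective, $\widehat\theta-\theta_0$ and $P_ng_{\widehat\theta}$ are also $O_P(n^{-3/8})$.

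The derivative of $R_n$ at $\widehat q$ in a direction $h$ is
\[
\dot R(h)=(\widehat\mu-P_n\psi)^T\Sigma(\widehat\mu)^{-1}\langle h,\psi\rangle+(\widehat Q-P_n)\mathcal Ah .
\]
The bounds in (a) give $\dot R(u)=O_P(n^{-3/4})$. For $\widehat h=B_{\widehat\mu}g_{\widehat\theta}$ we get, componentwise, $\dot R(\widehat h)=(\widehat Q-P_n)g_{\widehat\theta}=-P_ng_{\widehat\theta}$.

Put $\widehat\Gamma=\Gamma(\widehat\mu,\widehat\theta)$ and $\widehat G=\widehat Q\partial_\theta g_{\widehat\theta}$; they tend to $\Gamma$ and $G$ in probability. For $v\in\mathbb R^d$ and small $t>0$ let
\[
q_t=(1-t)\widehat q+t(p+y_t^T\widehat h),
\]
where $y_t\in\mathbb R^l$ solves the linear system $\int g_{\widehat\theta+tv}\,q_t=0$. As $t\downarrow0$, we have $y_t\to-\widehat\Gamma^{-1}(\widehat Gv+Pg_{\widehat\theta})$. Since $p$ is $k$-inner, there is $c>0$ such that, with probability tending to one, $q_t\in\M_E$ for all $|v|\le c$ and all small $t$. Minimality of $\widehat q$ then gives
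\[
0\le-\dot R(u)+(\widehat Gv+Pg_{\widehat\theta})^T\widehat\Gamma^{-1}P_ng_{\widehat\theta}\qquad(|v|\le c).
\]
Hence $\widehat G^T\widehat\Gamma^{-1}P_ng_{\widehat\theta}=O_P(n^{-3/4})$. Substituting $P_ng_{\widehat\theta}=P_ng_{\theta_0}+(G+o_P(1))(\widehat\theta-\theta_0)$ proves (\ref{exp}). When $l=d$, the matrix $\Gamma$ cancels from it.

(c) Let $g^0$ be the projection of $g_{\theta_0}$ on $\mathcal V_{j_0}$. Then
\[
\Gamma=\operatorname{Cov}_{\varphi_{\mu_0}}(g^0)+\sum_{j\ge j_0}2^{3jm/4}\int(\Delta_jg_{\theta_0})(\Delta_jg_{\theta_0})^T .
\]
Let $j_0\to\infty$. By (\ref{wav}) the series tends to $0$, and so do the sup norm distances from $g_{\theta_0}$ and $g_{\theta_0}g_{\theta_0}^T$ to their projections on $\mathcal V_{j_0}$. The probabilities $\varphi_{\mu_0}$ and $P$ agree on $\mathcal V_{j_0}$. Thus $\Gamma-\Omega\to0$ uniformly on $\M_E$. Finally, if $(1-\epsilon')\Omega\le\Gamma\le(1+\epsilon')\Omega$, the limit covariance in (\ref{exp}) is at most
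\[
(1-\epsilon')^{-1}(G^T\Gamma^{-1}G)^{-1}\le\frac{1+\epsilon'}{1-\epsilon'}\,V .\qedhere
\]
\end{proof}

\section{No omnibus choice}

The contrast (\ref{rho}) depends on $E$ but not on $n$. The opposite arrangement fails. Let $\mathcal L$ be the compact set of $1$-Lipschitz densities on $K$ with values in $[1/2,3/2]$, with the sup norm.

\begin{theorem}\label{T3}
For each $n$ let $\mathcal K_n(q)=\mathcal K_n(q;X_1,\dots,X_n)$ be a real criterion, continuous in $q\in\mathcal L$ and measurable in the sample. Let $\epsilon_n>0$ be arbitrary tolerances. There is a closed convex set $E\subset\mathcal L$, for which the uniform density is inner, such that for infinitely many $n$
\[
\sup_{P\in E}\Ex_P\sup\Big\{\|q-p\|^2:\ q\in E,\ \mathcal K_n(q)<\min_E\mathcal K_n+\epsilon_n\Big\}\ \ge\ n^{1/17}\,\mathcal R_n(E).
\]
\end{theorem}

The proof is in the Appendix. The theorem covers the likelihood, every $D_\alpha$, and the discrepancies given by continuous kernels, with any tuning in $n$. With $g(x,\theta)=x_1-\theta$ and $\Theta=[0,1]$ we have $\M_E=E$, so Theorem \ref{T1} provides a fully adequate divergence for this same model.

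\section{Conclusion}

For convex H\"older classes of positive densities, with an inner point and with moment functions of finite rank, the Donsker property is not needed for adequacy. One fixed decomposable divergence gives the minimax rate and, at regular inner points, efficiency and chi-square tests. It has to be built from the model.

The contrast (\ref{rho}) establishes existence and is not meant for computation, whereas (\ref{rho2}) is explicit. We have not obtained exact efficiency for overidentified models of infinite rank, nor limit laws at points which are not inner. For a distribution outside the model a projection exists by compactness, but we claim neither its uniqueness nor a risk bound.

\section{Appendix}

\subsection{Proof of Lemma \ref{L1}}

A subset of $T_j$ of diameter at most $r$ is a union of at most $\exp(2^j)$ sets of diameter at most $r/2$. For $r\ge4e_j$ this follows from $H(r/4)\le2^j$. For $r<4e_j$ the subset has at most $\exp(2^j)$ points. By iteration, for any ball $\mathcal B$ of radius $r$ and any $\epsilon\le r$,
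\begin{equation}\label{cov}
\log\mathcal N(\epsilon,T_j\cap\mathcal B,\|\cdot\|)\le C2^j\log(er/\epsilon).
\end{equation}
Likewise a ball of radius $2^ie_j$, $i\ge0$, contains at most $\exp((i+1)2^j)$ points of $T_j$. Summing over dyadic shells gives
\begin{equation}\label{sum}
\sum_{t\in T_j}\exp(-\|t-f\|^2/8\tau_j)\le\exp(C2^j).
\end{equation}

The entropy term forces $\pi_{j,f}$ to have full support. So the derivative of $\Psi_{j,f}$ along the simplex vanishes there, and (a) follows by expansion. The same condition reads
\[
\pi_{j,f}(t)\propto\exp(-\|t-f^\circ\|^2/2\tau_j),\qquad f^\circ=2f-S_jf .
\]
Next,
\[
\Psi_{j,f}(\pi)+\|f\|^2=\tfrac12\|\bar\pi-f\|^2+\sum_t\pi(t)\Big\{\tfrac12\|t-f\|^2+\tau_j\log\pi(t)\Big\}.
\]
The minimum is at most $e_j^2$, as the point mass at the nearest point of $T_j$ shows. By Jensen's inequality and (\ref{sum}), the last sum is at least $-Ce_j^2$. Hence $\Phi_j(\pi_{j,f})$ is bounded and $\|f^\circ-f\|\le Ce_j$. The normalizing sum of $\pi_{j,f}$ is therefore at least $\exp(-C2^j)$, and
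\[
\pi_{j,f}(t)\le\exp(C2^j-\|t-f\|^2/4\tau_j).
\]
With (\ref{sum}) and Jensen's inequality this proves (b).

Apply (a) to $(f,\pi_{j,f'})$ and to $(f',\pi_{j,f})$, and add:
\[
\|S_jf-S_jf'\|^2+\tau_j\{\KL(\pi_{j,f}|\pi_{j,f'})+\KL(\pi_{j,f'}|\pi_{j,f})\}=2\langle f-f',S_jf-S_jf'\rangle .
\]
So the sum in braces is at most $\|f-f'\|^2/\tau_j$. Pinsker's inequality gives (c).\qed

\subsection{Proof of Proposition \ref{P1}}

We use the following chaining bound. If $\mathcal F\subset C(K)$ is finite, with $\|f\|\le r$ and $\|f\|_\infty\le r'$ on $\mathcal F$, then
\begin{multline}\label{chain}
\Big(\Ex\max_{f\in\mathcal F}|\widetilde\nu_nf|^4\Big)^{1/4}
\le\frac C{\sqrt n}\int_0^r\sqrt{1+\log\mathcal N(\epsilon,\mathcal F,\|\cdot\|)}\,d\epsilon\\
+\frac Cn\int_0^{r'}\big(1+\log\mathcal N(\epsilon,\mathcal F,\|\cdot\|_\infty)\big)\,d\epsilon .
\end{multline}
This is \cite[Theorem 3.5]{Di}, with the $\gamma$-functionals bounded by entropy integrals. Its tail hypothesis is Bernstein's inequality, which applies because $p$ is bounded and $\Pi^*$ is bounded for both norms.

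Put $f_0=\Pi p$, $f=\Pi q$ and $\delta=\delta_n$. By Lemma \ref{L1}(a),
\begin{equation}\label{level}
P_n(\rho_Q^j-\rho_P^j)=\tfrac12\|S_jf-S_jf_0\|^2+\tau_j\KL(\pi_{j,f}|\pi_{j,f_0})-2\widetilde\nu_n(S_jf-S_jf_0).
\end{equation}

\emph{Levels $j<J$.} By the variational formula for relative entropy, (\ref{level}) is at least $-Z_j$, where
\[
Z_j=\tau_j\log\sum_t\pi_{j,f_0}(t)\exp\big(2\widetilde\nu_n(t-S_jf_0)/\tau_j\big)\ge0 .
\]
Here $n\tau_j>C_0$. If $C_0$ is large, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
\[
\Ex\exp\big(2\widetilde\nu_n(t-S_jf_0)/\tau_j\big)\le\exp\Big\{\frac{C}{n\tau_j}\Big(\frac{\|t-f_0\|^2}{8\tau_j}+2^j\Big)\Big\},
\]
with $C$ independent of $C_0$. Fix $C_0\ge C$. Then $x\mapsto x^{C/(n\tau_j)}$ is concave, and Jensen's inequality with Lemma \ref{L1}(b) yields $\Ex Z_j\le C2^j/n$. As $\beta<1$,
\begin{equation}\label{coarse}
\Ex\sum_{j<J}w_jZ_j\le C2^{(1-\beta)J}/n\le CW\delta^2 .
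\end{equation}

\emph{Levels $j\ge J$.} Here $e_j\le C\delta$. Put $\beta_0=1-s/(2m)$, so that $1/2\le\beta_0<\beta$. By (\ref{hold}) and (\ref{cov}),
\begin{equation}\label{supcov}
\log\mathcal N(\epsilon,T_j,\|\cdot\|_\infty)\le C\min\{\epsilon^{-m/s},\,2^j\log(e+1/\epsilon)\}.
\end{equation}
The minimum is at most $2^{\beta_0j}\epsilon^{-1/2}\log(e+1/\epsilon)$, which is integrable at $0$. Let $M_j(r)$ be the maximum of $|\widetilde\nu_n(t-f_0)|$ over $t\in T_j$ with $\|t-f_0\|\le r$. By (\ref{cov}) and (\ref{chain}),
\[
(\Ex M_j(r)^4)^{1/4}\le Cr\sqrt{2^j/n}+C2^{\beta_0j}/n .
\]
Define
\[
\xi_j=\max_{t\in T_j}\frac{|\widetilde\nu_n(t-f_0)|}{(\|t-f_0\|+\delta)^{3/2}}\le C\sum_{i\ge0}\frac{M_j(2^i\delta)}{(2^i\delta)^{3/2}} .
\]
Then $(\Ex\xi_j^4)^{1/4}\le C\delta^{1/2}2^{\beta_0(j-J)}$. Since $\beta>\beta_0$, the average $\xi=W^{-1}\sum_{j\ge J}w_j\xi_j$ satisfies $\Ex\xi^4\le C\delta^2$.

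Put $r=\|f-f_0\|$. Lemma \ref{L1}(b) gives
\[
\tfrac12\|S_jf-S_jf_0\|^2\ge\tfrac14r^2-C\delta^2,\qquad
|\widetilde\nu_n(S_jf-S_jf_0)|\le C\xi_j(r+\delta)^{3/2}.
\]
By Young's inequality, the sum of (\ref{level}) over $j\ge J$, with weights $w_j$, is at least $W(r^2/8-C\delta^2-C\xi^4)$. With (\ref{Ln}) and (\ref{coarse}) this proves the proposition, for
\[
\Xi_n=C|\nu_n\psi|^2+\sum_{j<J}w_jZ_j+CW(\delta^2+\xi^4).
\]
\qed

\subsection{Proof of Lemma \ref{L3}}

The levels with $2^j>n^2$ contribute at most $Cn^{-2\beta}=o(1/n)$. Consider another level, and let $\|f-f'\|\le\gamma_n$. Take $t_0\in T_j$ within $e_j$ of $f$. Then
\[
\widetilde\nu_n(S_jf-S_jf')=\sum_t(\pi_{j,f}(t)-\pi_{j,f'}(t))\,\widetilde\nu_n(t-t_0).
\]
Put $r_j=Ce_j\log n+\gamma_n$. By Lemma \ref{L1}(b), both probabilities give mass at most $n^{-2}$ to $\{t:\|t-t_0\|>r_j\}$. By Lemma \ref{L1}(c), the sum is therefore at most $2\lambda_jO_j+Cn^{-2}$ in absolute value, where
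\[
\lambda_j=\min(1,\gamma_n2^{j/2}/e_j),\qquad
O_j=\max_{t,t'\in T_j,\ \|t-t'\|\le r_j}|\widetilde\nu_n(t-t')| .
\]
These differences have sup norm at most $Cr_j^a$, by (\ref{hold}). By (\ref{supcov}), their entropy is at most $C2^j\log(e+1/\epsilon)$ in both norms. Since $r_j\ge\gamma_n$ and $\lambda_j\le\lambda_j^a$, (\ref{chain}) gives
\[
\lambda_j\Ex O_j\le C\log n\,\Big\{\lambda_jr_j\sqrt{2^j/n}+(\lambda_jr_j)^a\,2^j/n\Big\}.
\]
In the first term we use $\lambda_jr_j\le C\gamma_n2^{j/2}\log n$. In the second we use $\lambda_jr_j\le Cn^{-a/4}\log n$. This follows from the preceding bound when $2^j\le n$, and from $e_j\le Cn^{-s/m}$ when $2^j>n$. Thus $\lambda_j\Ex O_j\le C2^jn^{-1-a^2/4}\log^2n$. The sum over $2^j\le n^2$, with weights $w_j$, is at most
\[
Cn^{2(1-\beta)-1-a^2/4}\log^2n=Cn^{-1-a^2/20}\log^2n=o(1/n).
\]
\qed

\subsection{Proof of Theorem \ref{T3}}\label{A4}

Write $\|f\|_L=\|f\|_\infty+\operatorname{Lip}(f)$. Let $E_0$ be a finite dimensional compact convex set of densities, with $1\in E_0$ and $\sup_{q\in E_0}\|q-1\|_L<1/2$. In Steps 1 and 2 the constants depend on $E_0$ and $n$ is large.

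\emph{Step 1: a coupling.} Put $N=\lceil n^{2/5}\rceil$, $b=n^{-2/5}/\log n$ and $\omega=n^{-1/10}$. For $z\in\mathbb R^N$ let
\[
v_z(x)=b\,z_i\sin(2\pi Nx_1)\qquad\text{on the strip }(i-1)/N\le x_1\le i/N .
\]
Then $\|v_z\|^2=b^2\sum_iz_i^2/(2N)$ and $\|v_z\|_L\le C|z|_\infty/\log n$. Draw $Z$ uniformly in $[-1,1]^N$, and then draw the sample $X$ from $1+v_Z$. The chi-square distance of the law of $X$ from that of a uniform sample is
\[
\Ex(1+\langle v_Z,v_{\widetilde Z}\rangle)^n-1\le\exp(n^2b^4/8N)-1=o(1),
\]
where $\widetilde Z$ is an independent copy of $Z$.

Given $X$, the $Z_i$ are independent. The density of $Z_i$ at $t\in[-1,1]$ is proportional to $\prod(1+bty)$, where $y$ runs over the values of the sine at the sample points in strip $i$. Under the uniform law, and hence under the law of $X$, Bernstein's inequality shows that with probability $1-o(1)$ every strip contains at most $2n/N$ points and has $|\sum y|\le C\sqrt{n\log n/N}$. On this event the logarithmic derivative of each conditional density is bounded by
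\[
Cb\sqrt{n\log n/N}+Cb^2n/N=o(\omega).
\]
Let $F_i(\cdot|X)$ be the conditional distribution function of $Z_i$, and put $Z_i'=2F_i(Z_i|X)-1$. Then $Z'$ is uniform in $[-1,1]^N$ and \emph{independent of $X$}. With probability $1-o(1)$,
\begin{equation}\label{good}
|Z'-Z|_\infty\le\omega,\qquad\|v_Z\|\ge b/3 .
\end{equation}

\emph{Step 2: two models.} Put $r_1=n^{-1/2+1/32}$, $r_2=n^{-1/2+1/16}$ and $t_0=16r_1/b=o(1)$. Consider the convex subsets of $\mathcal L$
\begin{align*}
E^1&=E_0+\{tv_z:\ 0\le t\le1,\ |z-Z'|_\infty\le2\omega\},\\
E^2&=E_0+\{tv_Z+(1-t)v_z:\ 0\le t\le1,\ |z|_\infty\le t_0\}.
\end{align*}
For fixed $Z'$ and $Z$ they lie within distance $2b\omega\le2n^{-1/2}$ and $16r_1$, respectively, of linear spaces of bounded dimension. Projection estimators therefore give $\mathcal R_n(E^1)\le C/n$ and $\mathcal R_n(E^2)\le Cr_1^2$. That is,
\begin{equation}\label{gap}
r_i^2\ge cn^{1/16}\,\mathcal R_n(E^i),\qquad i=1,2 .
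\end{equation}
Let $p^1=1$ and $p^2=1+v_Z$. Say that $E^i$ \emph{fails} if some minimizer of $\mathcal K_n$ on $E^i$ is farther than $r_i$ from $p^i$. We claim that on (\ref{good}) one of the two models fails.

For $f$ in the span of $E_0$ we have $|\langle f,v_z\rangle|\le N^{-1}\operatorname{Lip}(f)\|v_z\|\le CN^{-1}\|f\|\|v_z\|$. Hence $\|f+v_z\|\ge\|v_z\|/2$. Suppose that neither model fails, and let $q^i$ be a minimizer on $E^i$.

Write $q^1=q_0+tv_z$ as in the definition of $E^1$. Since $\|v_z\|\ge b/4$, we get $t\le8r_1/b$, so $|tz|_\infty\le t_0$. Thus $q^1\in E^2$.

Write $q^2=q_0+tv_Z+(1-t)v_z$ as in the definition of $E^2$. Since $\|v_{Z-z}\|\ge b/4$, we get $1-t\le8r_2/b=o(1)$. Then $q^2=q_0+tv_{z'}$ with
\[
|z'-Z|_\infty\le(1-t)t_0/t\le Cr_1r_2/b^2=Cn^{-1/10-1/160}\log^2n\le\omega .
\]
Thus $q^2\in E^1$.

The two minima are therefore equal, and $q^2$ is a minimizer on $E^1$. But $\|q^2-1\|\ge b/3-r_2>r_1$. This contradiction proves the claim.

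Recall that $Z'$ is independent of $X$, and that the law of $X$ is within $o(1)$ of the uniform one in total variation. By Fubini's theorem there are $i\in\{1,2\}$ and a fixed value of $Z'$, or of $Z$, such that $E^i$ fails with probability at least $1/3$ under sampling from $p^i$. This $E^i$ is finite dimensional, contains $E_0$, and lies within $C/\log n$ of $E_0$ for $\|\cdot\|_L$.

\emph{Step 3: iteration.} Let $h^{(1)},h^{(2)},\dots$ be a basis of the polynomials of integral zero. Start from $E_{(0)}=\{1\}$. At stage $k$, apply Step 2 to $E_0=E_{(k-1)}+[-t_k,t_k]h^{(k)}$, with $t_k>0$ small and $n=n_k>n_{k-1}$ large. By (\ref{gap}) we obtain a set $E_{(k)}$, a density $p_k\in E_{(k)}$ and a radius $r$ with $r^2\ge8n^{1/17}\mathcal R_n(E_{(k)})$. With $P_k$-probability at least $1/3$, some minimizer on $E_{(k)}$ is farther than $r$ from $p_k$.

Let $E$ be the closure of $\bigcup_kE_{(k)}$. It is convex, and $1$ is inner. The later enlargements can be made so small that $\|q-1\|_L$ stays below $1/2$, and that for $n=n_k$
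\[
\mathcal R_n(E)\le2\mathcal R_n(E_{(k)}),\qquad
P_k\Big(\min_E\mathcal K_n>\min_{E_{(k)}}\mathcal K_n-\epsilon_n\Big)\ge\frac{11}{12}.
\]
Indeed $\mathcal R_n(E_{(k)})>0$, and the risk of an estimator truncated to $[1/2,3/2]$ is $Cn$-Lipschitz in $p$ for the sup norm. The second condition follows from the uniform continuity of $\mathcal K_n$ on $\mathcal L$, for each sample. For $n=n_k$ the left side in Theorem \ref{T3} is then at least $r^2/4\ge n^{1/17}\mathcal R_n(E)$.\qed

\end{document}
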